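# Compressive spectral embedding: the price of sidestepping the SVD

Claude

*Autonomous unpublished manuscript*

## Abstract

The embedding of an $n\times n$ symmetric matrix by its $k$ leading eigenvectors can be approximated in two ways. Suppose the spectrum lies in $[0,1]$ and has a gap of relative width $\gamma$ at $1/2$, just below the $k$-th eigenvalue. A partial SVD stores about $nk$ numbers and makes about $\gamma^{-1/2}\log n$ passes over the matrix. The compressive method of Ramasamy and Madhow stores about $n\log n$ numbers, but makes about $1/\gamma$ passes. We prove that the two advantages cannot be combined by turnstile streaming algorithms or by adaptive linear sketches. With $nk^{1-\epsilon}$ bits of memory, or that many measurements per pass, estimating even one squared distance to within $\delta$ takes $\Omega(\epsilon\gamma^{-1}\log(1/\delta))$ passes. This holds for $\epsilon\le1/2$, $\gamma,\delta\le 1/100$ and $(\log n/(\gamma\delta))^{C/\epsilon}\le k\le n/2$, where $C$ is an absolute constant. For fixed $\epsilon$, the compressive method matches the bound. The result follows from a lower bound for Lipschitz weighting functions on matrices with at most $k$ eigenvalues outside one small cluster.

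## 1 Introduction

Spectral embeddings are used mainly through the distances between embedded points. Ramasamy and Madhow [1] observed that these distances can be approximated without computing any eigenvectors, by applying a polynomial in the matrix to a few random vectors. The cost of their method does not depend on how many eigenvectors the embedding contains. In this paper, we determine what must be paid for this independence.

Let $S$ be a symmetric $n\times n$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. A weighting function $f$ embeds the coordinates as the rows of $[f(\lambda_1)v_1\ \cdots\ f(\lambda_n)v_n]$. The squared distance between the first two rows is
$$D_f(S)=\|f(S)(e_1-e_2)\|^2 .$$
The most common choice is the *top-$k$ embedding*, in which $f(S)$ projects onto the $k$ leading eigenvectors. We study it under the promise
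$$1\ge\lambda_1,\qquad \lambda_k\ge\frac{1+\gamma}{2},\qquad \frac12\ge\lambda_{k+1},\qquad \lambda_n\ge0. \tag{1}$$

An algorithm that stores $k$ vectors needs a polynomial that is merely *large* on the leading eigenvalues, since it can orthogonalize afterwards. Degree about $\gamma^{-1/2}\log n$ suffices. The compressive method needs a polynomial that is nearly *constant* on them, which takes degree about $1/\gamma$.

This difference could be an artifact of the method. The action of $S$ within its leading eigenspace has only about $k^2$ parameters, and a subspace embedding describes a matrix of rank $k$ by a sketch of that size. One might therefore hope to match the passes of the partial SVD with memory near $n+\mathrm{poly}(k)$.

**Approach and Contributions:** We rule this out for turnstile streaming algorithms and adaptive linear sketches. Fix $\epsilon>0$ and small $\gamma,\delta$, and let $k\le n/2$ exceed a suitable power of $\log n/(\gamma\delta)$. With memory $nk^{1-\epsilon}$, the number of passes needed for accuracy $\delta$ is $\Theta(\gamma^{-1}\log(1/\delta))$ (Theorem 2). Additional memory thus saves at most a constant factor until there is almost enough of it to store the eigenvectors. This is so even though the output is a single number.

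More generally, for a Lipschitz weighting function $f$, the number of passes is at least proportional to the degree needed to approximate $f^2$, even when all but $k$ eigenvalues lie in one small cluster (Theorem 1).

The hard matrices consist of a chain of hidden low-dimensional subspaces, joined by rotations and covered by faint noise. The proof rests on two facts:

- An algorithm whose memory is a small fraction of $nk$ learns only a small fraction of the information in the rotations, although they have fewer than $k^2$ parameters in total.
- Partial knowledge of consecutive rotations can be composed only over a short stretch of the chain, and each pass lengthens this stretch by a constant.

## 2 Related work

Polynomial filtering of random vectors was proposed for general embeddings in [1] and applied to clustering in [2]. Applying the top-$k$ projector to a given vector is known as principal component projection [3], [4]. The degree $O(\gamma^{-1}\log(1/\delta))$ comes from approximating the sign function [4], [5]. The $\gamma^{-1/2}$ rate of methods that store $k$ or more vectors is classical [6], [7].

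We now turn to lower bounds. Bounds on the total number of matrix-vector products are known for PCA [8] and linear systems [9]. No such count can give our result: $O(\gamma^{-1}\log(1/\delta))$ products suffice for one distance, and we allow $k^{1-\epsilon}$ products in every pass. Boutsidis, Woodruff and Zhong [10] show that $\Omega(nk)$ bits are needed for PCA when the components must be output.

Two results are closest to ours. Kacham and Woodruff [11] prove that recovering a planted low-rank matrix from $n^{2-\Omega(1)}$ linear measurements per round takes $\Omega(\log n/\log\log n)$ rounds. Assadi and N [12] prove pass bounds proportional to the length of hidden cycles in a sparse graph, for sublinear memory. We know of no earlier pass bound of order $1/\gamma$ that holds up to memory near $nk$. Equivalences between turnstile algorithms and linear sketches [13] have recently led to nearly quadratic space bounds for Schatten norms [14]. We treat the two models directly instead.

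Several ingredients are adapted from earlier work:

- The passage from approximate degree to a tridiagonal matrix, and then to a chain of rotations, is due to Montanaro and Shao [15].
- Reducing to a tiny advantage under independent inputs, and multiplying gains along the chain, follows the plan of [12]. Our interpolation step is in the spirit of Raz and Tal [16].
- The partition in Section 3.5 combines density restoration [17] with the energy increment of Frieze and Kannan [18].
- Section 3.3 is a local asymptotic normality argument, with a trace bound on Fisher information as in [19].
- Section 3.4 uses the method of mixtures [20] and the Rademacher–Menshov dyadic decomposition.

The main new step is Lemma 3.

## 3 Lower bound

An *algorithm of size $s$ with $p\ge1$ passes* means either of the following.

- A **turnstile streaming algorithm** receives $S$ as a sum of $n^{O(1)}$ updates, each adding an $O(\log n)$-bit number to a symmetric pair of entries. It reads the same stream $p$ times and keeps $s$ bits between updates.
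- An **adaptive linear sketch** works in $p$ rounds. In each round it chooses $s$ linear functionals, based on all earlier answers, and receives their exact values at $S$. A product of $S$ with an $n\times d$ block costs $nd$ functionals.

Computation and random bits are free. The algorithm must succeed with probability $2/3$ on every admissible input.

Fix $\epsilon,\delta,\theta\in(0,1/2]$, a compact set $\Sigma\subseteq[0,1]$, a point $\mu\in\Sigma$, and a $(1/\theta)$-Lipschitz function $f:\mathbb R\to[0,1]$. Call $S$ *admissible* if all its eigenvalues are within $\theta$ of $\Sigma$, and all but at most $k$ are within $\theta$ of $\mu$. Put $g=f^2$, and let $L$ be the least degree of a polynomial within $2\delta$ of $g$ on $\Sigma$. Jackson's theorem gives $L=O(1/(\theta\delta))$.

Put $\kappa=\log n/(\theta\delta)$ and assume $\kappa^{C/\epsilon}\le k\le n/2$, where $C$ is a large absolute constant. Throughout this section we suppose that an algorithm of size $s=\lceil nk^{1-\epsilon}\rceil$ estimates $D_f(S)$ to within $\delta$ in $p\le\epsilon L/500$ passes. We derive a contradiction.

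*Notation:* We write $\|\cdot\|$ for the spectral or Euclidean norm and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. With a small absolute constant $a>0$, set
$$\alpha=k^{-\epsilon/4},\quad b=\lfloor\alpha^2k\rfloor,\quad m=\lfloor n/(4L)\rfloor,\quad \nu=(L+1)m,$$
$$\tau=a\theta\delta^2,\quad \beta=\frac1{\tau\sqrt m},\quad \bar s=12Lps .$$
We write $x\lesssim y$ if $x\le\kappa^{C'}y$ for an absolute constant $C'$ that does not depend on $C$. Then
$$L,\ p,\ 1/\tau,\ \beta^2\nu\lesssim1,\qquad b\lesssim\alpha^2m,\qquad \bar s\lesssim\alpha^2mb,\qquad \alpha b\ge\sqrt k. \tag{2}$$
Since $\alpha\le\kappa^{-C/4}$, any fixed power of $\alpha$ absorbs the factors hidden by $\lesssim$ once $C$ is large. In particular, $\beta\le1$ and $\bar s\le n^2$. "With high probability" means with failure probability $O(n^{-10})$. A failure probability $e^{-\Omega(\sqrt k)}$ qualifies.

### 3.1 Hard matrices

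We first build a tridiagonal matrix whose two ends are coupled by $g$. The best approximation to $g$ on $\Sigma$ of degree less than $L$ has error greater than $2\delta$. By Chebyshev's alternation theorem, this error is attained with alternating signs at points $x_0<\dots<x_L$ of $\Sigma$.

Let $w$ be the probability measure with weights $w_i\propto\prod_{j\ne i}|x_i-x_j|^{-1}$. Let $J$ be the matrix of multiplication by $x$ in the basis of its orthonormal polynomials $\pi_0=1,\pi_1,\dots,\pi_L$. This matrix is symmetric and tridiagonal, with eigenvalues $x_i$. Divided differences of order $L$ annihilate polynomials of lower degree, so $\pi_L(x_i)=\pm(-1)^i$. Therefore
$$|g(J)_{0L}|=\Big|\sum_i(-1)^iw_i\,g(x_i)\Big|>2\delta. \tag{3}$$

Split $\mathbb R^\nu$ into layers $0,\dots,L$ of dimension $m$. Let $\mathbb D$ be the space of strictly lower triangular $\nu\times\nu$ matrices supported on the blocks $(j,j)$ and $(j,j-1)$. Let $\mathcal D$ be the orthogonal projection onto $\mathbb D$. We call block $(j,j-1)$ the *$j$-th link*.

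Draw standard Gaussian matrices $\widetilde X\in\mathbb R^{\nu\times(b+1)}$, with layers $\widetilde X_j$, and $G\in\mathbb D$. Put
$$A=G+\beta\,\mathcal D(\widetilde X\widetilde X^T).$$
Given unit vectors $u,v\in\mathbb R^{b+1}$ with $u^Tv=\rho$, form $S$ in three steps:

1. Multiply block $(i,j)$ of $\frac{\tau}{\sqrt m}(A+A^T)$ by the scalar $(J-\mu I)_{ij}$, and add $\mu I$.
2. Call $\widetilde X_0u$ in layer $0$ and $\widetilde X_Lv$ in layer $L$ the *marked vectors*. Conjugate by an orthogonal matrix, depending only on them, that sends their directions to $e_1$ and $e_2$.
3. Pad with $\mu I$ to dimension $n$.

With high probability, each $\widetilde X_j/\sqrt m$ is within $3\sqrt{b/m}\le\tau$ of a matrix with orthonormal columns. Also, the diagonal entries of $\widetilde X\widetilde X^T/m$ are at most $\tau$, and each block of $G$ has norm $O(\sqrt m)$.

In a suitable orthonormal basis, $S$ is then within $O(\tau)$ of $(J\otimes I_{b+1})\oplus\mu I$. The vectors $e_1,e_2$ are within $O(\tau)$ of $u$ placed at site $0$ and $v$ placed at site $L$. Since $(L+1)(b+1)\le k$, the matrix $S$ is admissible.

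Aleksandrov and Peller [21] show that if $|g(x)-g(y)|\le h|x-y|^{1/2}$ on $\mathbb R$, then $\|g(S)-g(S')\|=O(h\|S-S'\|^{1/2})$ for symmetric $S,S'$. Here $h=\sqrt{2/\theta}$, so for small $a$,
$$\big|D_f(S)-g(J)_{00}-g(J)_{LL}+2\rho\,g(J)_{0L}\big|\le\delta .$$
By (3), an estimate of $D_f(S)$ within $\delta$ reveals the sign of $\rho$ whenever $|\rho|\ge1/2$.

*Presenting the input:* Given the marked vectors, $S$ is an affine function of $A$. We divide each pass into two *phases*. The first reads the diagonal blocks and odd links of $A$, and the second reads the even links.

A sketch can answer each of its functionals from one functional of each block, and we give it all of these. By Gram–Schmidt and padding, we may assume that each block is measured by exactly $s$ new orthonormal functionals per round. The *transcript* is the list of answers.

For a stream, put $T=n^{40}$. A block $G_e+Z_e$ of $A$, with signal part $Z_e$, is generated as $T^{-1/2}\sum_{t\le T}\omega_{e,t}$. The *pieces* are
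$$\omega_{e,t}=G_{e,t}+Z_e/\sqrt T,$$
with independent standard Gaussian $G_{e,t}$. The stream lists the constant part of $S$, followed by the updates due to each piece, in phase order. Updates are clipped to $[-1,1]$ and rounded to multiples of $n^{-50}$. With high probability this changes $S$ by at most $n^{-8}\le\tau$ in norm. The transcript is the list of memory states after each piece.

Let $F(\rho)$ be the probability that the algorithm's estimate indicates a positive sign. By rotation invariance of $\widetilde X$, it depends on $u,v$ only through $\rho$. We have shown that
$$F(\rho)\ge0.6\ \text{ for }\rho\ge\tfrac12,\qquad F(\rho)\le0.4\ \text{ for }\rho\le-\tfrac12. \tag{4}$$

### 3.2 Reduction to independent rotations

We next show that the algorithm must learn something about a long product of independent rotations.

Let $z\in\mathbb R^\nu$ and $Y\in\mathbb R^{\nu\times b}$ be standard Gaussian, and let $O_0,\dots,O_L$ be Haar distributed on $O(b)$, all independent. For $|\rho_0|\le3/4$, choose angles with $\cos\phi\cos\phi'=\rho_0$ and $\sin\phi\sin\phi'=1/4$. Run the algorithm with
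$$X_j=Y_jO_j,\quad \widetilde X=[z\ \ X],\quad u=(\cos\phi,\ \sin\phi\,O_0^Te_1),\quad v=(\cos\phi',\ \sin\phi'\,O_L^Te_1).$$

The marked vectors and the products $X_jX_j^T$ depend only on $(z,Y)$. On link $j$ we have $X_jX_{j-1}^T=Y_jB_jY_{j-1}^T$, where the matrices $B_j=O_jO_{j-1}^T$ are independent and Haar distributed. Given the $O_j$, the matrix $\widetilde X$ is standard Gaussian, and
$$\rho=\rho_0+\zeta/4,\qquad \zeta=e_1^TB_L\cdots B_1e_1 .$$

The density of $\zeta$ is $h_b(x)\propto(1-x^2)^{(b-3)/2}$, and direct differentiation gives $h_{b+2}'(x)=-b\,x\,h_b(x)$. Hence the smoothed function $\bar F(\rho_0)=\int F(\rho_0+x/4)h_{b+2}(x)\,dx$ satisfies
$$\bar F'(\rho_0)=4b\,\mathbb E[\zeta F(\rho_0+\zeta/4)].$$
By (4), $\bar F(3/4)-\bar F(-3/4)\ge0.2$. We can therefore fix $\rho_0$ so that $\mathbb E[\zeta F(\rho_0+\zeta/4)]\ge1/(30b)$.

Let $\mathcal G_t$ be generated by $z$, $Y$, the algorithm's random bits and the transcript of the first $t$ phases. The last expectation equals $\mathbb E[\zeta\chi]$, where $\chi$ is the indicator of a positive answer. Since $\chi$ is $\mathcal G_{2p}$-measurable, we obtain the following.

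**Lemma 1.** $\ \mathbb E\,\big\|\mathbb E[B_L\cdots B_1\mid\mathcal G_{2p}]\big\|\ge1/(30b)$.

### 3.3 Quadratic approximation of the likelihood

Hold the random bits, $z$ and the marked vectors fixed. The term $\beta\mathcal D(zz^T)$ is then a known shift, and the remaining signal is
$$Z(X)=\beta\mathcal D(XX^T).$$
For an arbitrary $Z\in\mathbb D$, let $\mathcal L(Z)$ be the probability, or density, of the observed transcript of the first $t$ phases when the remaining signal is $Z$.

Call the transcript *regular* if some quadratic function $\psi$ on $\mathbb D$, with Hessian $-H$, satisfies
$$0\preceq H\preceq2I,\qquad \operatorname{tr}H\le\bar s,\qquad |\log\mathcal L(Z)-\psi(Z)|\le1\ \text{ whenever }\|Z\|_F\le n^4 .$$
For each regular transcript we fix one such $\psi$.

For a sketch, the answers are successively Gaussian with unit variance. Thus $\log\mathcal L$ is exactly quadratic, and $H$ is the projection onto the measured functionals. Every transcript is regular.

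For a stream, let $\mathcal R_{e,t}$ be the set of values of a piece that carry each of its recorded incoming states to the recorded outgoing state. The transcript occurs exactly when every $\omega_{e,t}\in\mathcal R_{e,t}$.

Fix a true signal $Z$ with $\|Z\|_F\le n^4$. When all pieces but one are fixed, at most $2^{ps}$ transcripts are possible. So each $\mathcal R_{e,t}$ has probability at least $e^{-2ps}$, except with probability $2^{ps}e^{-2ps}\le e^{-n}$. Assume this for all pieces, of which there are at most $n^{41}$.

Let $y_{e,t}$ and $C_{e,t}$ be the mean and second moment matrix of the vector $G_{e,t}$ given $\omega_{e,t}\in\mathcal R_{e,t}$. For every vector $x$,
$$\mathbb E\big[e^{\langle G_{e,t},x\rangle}\mid\omega_{e,t}\in\mathcal R_{e,t}\big]\le e^{2ps+\|x\|^2/2}.$$
Hence $\|y_{e,t}\|^2\le4ps$, and each unit linear form in $G_{e,t}$ has conditional sub-Gaussian norm $O(\sqrt{ps})=O(n)$.

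For $\|U\|_F\le2n^4$, the Gaussian shift formula gives
$$\frac{\mathcal L(Z+U)}{\mathcal L(Z)}=e^{-\|U\|_F^2/2}\prod_{e,t}\mathbb E\big[e^{\langle G_{e,t},U_e\rangle/\sqrt T}\mid\omega_{e,t}\in\mathcal R_{e,t}\big].$$
Each exponent has sub-Gaussian norm $O(n^{-15})$. Expanding the logarithm of each factor to second order leaves an error $O(n^{-45})$, so
$$\log\frac{\mathcal L(Z+U)}{\mathcal L(Z)}=(\text{linear in }U)-\tfrac12\langle U,HU\rangle+\tfrac12\langle U,\mathcal EU\rangle+O(n^{-4}).$$
Here $H$ and $\mathcal E$ act separately on each block, by
$$H_e=\frac1T\sum_ty_{e,t}y_{e,t}^T,\qquad \mathcal E_e=\frac1T\sum_tC_{e,t}-I .$$

The matrix $\mathcal E_e$ is the conditional expectation of $\frac1T\sum_tG_{e,t}G_{e,t}^T-I$ given the transcript. Therefore $\mathbb E\|\mathcal E\|_F^2\le n^5/T$, and $\|\mathcal E\|_F\le n^{-9}$ with high probability. The term in $\mathcal E$ is then $O(1/n)$. Finally, $0\preceq H\preceq I+\mathcal E$ and $\operatorname{tr}H\le4ps(2L+1)\le\bar s$. We summarize both cases.

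**Lemma 2.** *If the true signal has Frobenius norm at most $n^4$, the transcript is regular with high probability. Moreover, $\mathcal L$ is a product over blocks, and the factor of a block changes only in phases that read it.*

### 3.4 What the transcript reveals about the rotations

For $W=(W_0,\dots,W_L)\in O(b)^{L+1}$, let $XW$ have layers $X_jW_j$. By Bayes' rule, the density of $(B_1,\dots,B_L)$ given $\mathcal G_t$, relative to Haar measure and evaluated at the true rotations, is
$$\Gamma(X)=\frac{\mathcal L(Z(X))}{\mathbb E_W\,\mathcal L(Z(XW))},$$
where $W$ is Haar distributed. We show that $\log\Gamma(X)\lesssim\alpha b^2$. The difficulty is that the algorithm may take far more than $b^2$ measurements, and can learn some directions of $X$ very accurately.

In this subsection we condition on $z$, the random bits and the $O_j$. Then $X$ is standard Gaussian. The marked vectors are determined by $XQ_0$, for a fixed projector $Q_0$ of rank at most $2$. For a $b\times b$ matrix $K$, write $Z[K]=\beta\mathcal D(XKX^T)$. With high probability $\|X\|\le2\sqrt\nu$, and then $\|Z(X)\|_F^2\lesssim mb$.

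**Step 1: a coarse bound.** We claim that with high probability the transcript is regular and
$$\|\nabla\psi(Z(X))\|_F^2\lesssim\alpha mb,\qquad \sup_{\|K\|\le1}\|HZ[K]\|_F^2\lesssim\alpha mb. \tag{5}$$

Let $U\sim N(0,\sigma^2I)$ on $\mathbb D$, with $1\le\sigma\le n$. For a regular transcript and $\|Z_0\|_F,\|U_0\|_F\le n^3$,
$$\mathbb E_U\,\mathcal L(Z_0+U)\ge\frac1{2e}\exp\Big(\psi(Z_0+U_0)-\frac{\|U_0\|_F^2}{2\sigma^2}-\sigma^2\bar s\Big). \tag{6}$$
To see this, shift $U$ by $U_0$, restrict to the symmetric event $\|U\|_F\le n^3$, which has probability at least $1/2$, and apply Jensen's inequality.

For the first half of (5), take $\sigma=1$ and $Z_0=Z(X)$, and let $U_0$ have length $\sqrt{\bar s}$ in the direction of $\nabla\psi(Z_0)$. Then (6) gives
$$\mathbb E_U\,\mathcal L(Z_0+U)/\mathcal L(Z_0)\ge\exp\big(\sqrt{\bar s}\,\|\nabla\psi(Z_0)\|_F-O(\bar s)\big).$$
The left side is a likelihood ratio, with mean at most $1$ over the transcript. By Markov's inequality, $\|\nabla\psi(Z_0)\|_F^2=O(\bar s)$ with high probability.

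For the second half, put $X'=X(I-Q_0)$. When $\|X\|\le2\sqrt\nu$, the matrix $XKX^T-X'KX'^T$ has rank at most $4$ and norm at most $8\nu$. Its contribution to (5) is $\lesssim m\le\alpha mb$. It remains to bound
$$\Theta_K=\|H\beta\mathcal D(X'KX'^T)\|_F .$$

Suppose first that $H$ is fixed. The entries of $\mathcal D(X'KX'^T)$ are centered and uncorrelated, with variance at most $b$. So $\mathbb E\Theta_K^2\le2\beta^2b\bar s\lesssim\bar s$. On $\{\|X'\|\le2\sqrt\nu\}$, the function $\Theta_K$ is Lipschitz in $X'$ with constant $8\beta\sqrt\nu\lesssim1$. Apply Gaussian isoperimetry and a $1/2$-net of the matrices $K$. On this set,
$$\sup_{\|K\|\le1}\Theta_K^2\lesssim\bar s+x^2,\quad\text{except with probability }5^{b^2}e^{-x^2/2}. \tag{7}$$

To remove the dependence of $H$ on $X'$, compare the true experiment with one in which the signal is an independent $U\sim N(0,\alpha^{-1}I)$ and the marked vectors are unchanged. In that experiment $H$ is independent of $X'$, so (7) applies.

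Use (6) with $Z_0=0$ and $U_0=Z(X)$. When the transcript is regular and $\|X\|\le2\sqrt\nu$, the density of the true experiment relative to the other is at most $e^\Delta$, where $\Delta\lesssim\alpha mb+\bar s/\alpha\lesssim\alpha mb$. Taking $x^2=2\Delta+6b^2$ in (7) proves (5).

**Step 2: revealing the strongly measured directions.** For a regular transcript and a projector $Q$ on $\mathbb R^b$, let $M_Q$ be the symmetric part of $\beta\nabla\psi(Z[Q])$. It has zero diagonal, and it is determined by $\psi$ and $XQ$. Since
$$\nabla\psi(Z[Q])=\nabla\psi(Z(X))+HZ[I-Q],$$
the bounds (5) give $\|M_Q\|_F^2\lesssim\alpha b$ for every $Q$.

Start from $Q_0$ and the subspace $V_0=\{0\}$ of $\mathbb R^\nu$. At step $i$, look for a unit vector $y_i\perp V_{i-1}$ with $y_i^TM_{Q_{i-1}}y_i>1/8$. If there is none, stop. Otherwise:

1. Add the $L+1$ layer components of $y_i$ to $V_{i-1}$, obtaining $V_i$.
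2. Reveal $X^Ty$ for all $y\in V_i$, and add these vectors to the range of $Q_{i-1}$, obtaining $Q_i$.
3. Reveal $XQ_i$.

We bound the number $h$ of steps. Write $Q_{i-1}-Q_0$ as a sum of dyadic increments $Q_{(j+1)2^l}-Q_{j2^l}$, with at most one for each scale $l$. The increments at one scale are mutually orthogonal projectors, so every signed sum of them has norm at most $1$. Averaging (5) over signs shows that the corresponding increments $\Delta_{l,j}$ of $M$ satisfy $\sum_j\|\Delta_{l,j}\|_F^2\lesssim\alpha b$.

The $y_i$ are orthonormal, so $\sum_i(y_i^TMy_i)^2\le\|M\|_F^2$ for any matrix $M$. There are $O(\log n)$ scales, and Cauchy–Schwarz gives
$$\frac h{64}\le\sum_i(y_i^TM_{Q_{i-1}}y_i)^2\le O(\log n)\Big(\|M_{Q_0}\|_F^2+\sum_{l,j}\|\Delta_{l,j}\|_F^2\Big)\lesssim\alpha b .$$
Let $V,Q$ be the final values and put $M=M_Q$. With high probability the transcript is regular and
$$\dim V,\ \operatorname{rank}Q,\ \|M\|_F^2\lesssim\alpha b,\qquad \|XQ\|_F^2\le4\nu b. \tag{8}$$
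These properties depend only on the transcript and the revealed data. We now condition on both and assume (8).

**Step 3: the remainder is almost Gaussian.** For a fixed transcript, Step 2 is a sequence of adaptive matrix-vector queries to $X$ and $X^T$. Under the Gaussian law, the part of $X$ that these queries do not determine remains Gaussian. By construction, $P_VX(I-Q)=0$, where $P_V$ projects onto $V$. The resulting law, which we call $\mathbb P_0$, is therefore
$$X=XQ+\xi,\qquad \xi=(I-P_V)\,\Xi\,(I-Q),$$
with $\Xi$ standard Gaussian. The true conditional law of $X$ is $\mathbb P_0$ reweighted by $\mathcal L(Z(X))$.

Let $\mathcal B=\{\|X\|_F^2\le8\nu b\}$. Markov's inequality gives $\mathbb P_0(\mathcal B)\ge3/4$. On $\mathcal B$, the weight is proportional to $e^\Phi$ up to a factor $e^{\pm1}$, where
$$\Phi=\psi(Z(X))-\psi(Z[Q])=\langle M,\xi\xi^T\rangle-\tfrac12\langle Z(\xi),HZ(\xi)\rangle .$$

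Let $M'$ be the compression of $M$ to $V^\perp$, and put $b'=b-\operatorname{rank}Q$. The stopping rule gives $M'\preceq I/8$. Since $\operatorname{tr}M=0$, we also have $|\operatorname{tr}M'|\le\sqrt{\dim V}\,\|M\|_F\lesssim\alpha b$. Dropping the nonpositive term in $\Phi$, and using $-\log(1-x)\le x+x^2$ for $x\le1/2$, we get
$$\log\mathbb E_0e^{2\Phi}\le-\frac{b'}2\log\det(I-4M')\le b\big(2|\operatorname{tr}M'|+8\|M\|_F^2\big)\lesssim\alpha b^2. \tag{9}$$

Under $\mathbb P_0$, the matrix $Z(\xi)$ has mean $-\beta b'\mathcal D(P_V)$ and covariance at most $2\beta^2b\,I$. Hence
$$\mathbb E_0|\Phi|\le b|\operatorname{tr}M'|+\sqrt{2b}\,\|M\|_F+\beta^2b^2\dim V+\beta^2b\bar s\lesssim\alpha b^2 .$$
By Markov's inequality, $\mathbb E_0[e^\Phi1_{\mathcal B}]\ge\frac12\exp(-4\mathbb E_0|\Phi|)$. Combine this with (9) and Cauchy–Schwarz. Every event $\mathcal A\subseteq\mathcal B$ has true conditional probability at most
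$$e^{\Delta'}\,\mathbb P_0(\mathcal A)^{1/2},\qquad\text{where }\Delta'\lesssim\alpha b^2. \tag{10}$$

**Step 4: averaging over rotations.** Put $d=\operatorname{rank}Q$. Let $\mathbb W$ be the group of those $W$ whose components fix the range of $Q$ pointwise. Because $V$ is a direct sum over layers, both $\mathbb P_0$ and $\mathcal B$ are invariant under $\mathbb W$.

Fix $X\in\mathcal B$. By (8) and $H\preceq2I$, the function $W\mapsto\psi(Z(XW))$ is $n^8$-Lipschitz in the metric $\max_j\|W_j-W'_j\|_F$.

Let the columns of $E$ be an orthonormal basis of the range of $Q$. Volumetric covering of the orthonormal $d$-frames shows that a Haar matrix $W_j$ satisfies $\|W_jE-E\|_F\le n^{-9}$ with probability at least $n^{-O(bd)}$.

In that case, some orthogonal $W_j'$ agrees with $W_j$ on $E$ and has $\|W_j'-I\|_F\le\sqrt2\,n^{-9}$. Indeed, the complements of the ranges of $E$ and $W_jE$ have the same nonzero principal angles as the ranges themselves, and we may match their principal vectors. If this holds in every layer, then $W\in W'\mathbb W$. Averaging over cosets gives
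$$\mathbb E_W\,\mathcal L(Z(XW))\ge e^{-3}\,n^{-O(Lbd)}\;\mathbb E_{W\in\mathbb W}\,\mathcal L(Z(XW)).$$

The denominator of $\Gamma$ is unchanged when $X$ is replaced by $XW$. Invariance of $\mathbb P_0$ therefore yields
$$\log\mathbb E_0[\Gamma(X)1_{\mathcal B}]\le3+O(Lbd\log n)\lesssim\alpha b^2 .$$
By Markov's inequality and (10), there is $x\lesssim\alpha b^2$ for which $\mathcal B\cap\{\log\Gamma>x\}$ has true conditional probability at most $e^{-b}$. Since $\mathcal B$ and (8) hold with high probability, we have proved the following.

**Lemma 3.** *For each $t\le2p$, with high probability, the density of $(B_1,\dots,B_L)$ given $\mathcal G_t$, evaluated at the true rotations, has logarithm $\lesssim\alpha b^2$.*

### 3.5 The effect of one pass

By Lemma 2, the $B_j$ are independent given $\mathcal G_t$. Their densities $\varphi_{t,j}$ change only in phases that read link $j$.

Put $r=\lceil\alpha^{1/4}b\rceil$. A density relative to a probability measure is below $e^{-r}$ at its own sample with probability at most $e^{-r}$. Applying this to the product of the other $L-1$ densities, and using Lemma 3, we find that
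$$\varphi_{t,j}(B_j)\le e^{r^2}\quad\text{with high probability.} \tag{11}$$

We use one concentration inequality [22]. For a Haar matrix $B\in O(b)$ and a fixed $N\ne0$,
$$\mathbb P\big(\langle B,N\rangle\ge x\|N\|_F\big)\le e^{-c_0bx^2}\qquad(x\geq0),$$
where $c_0>0$ is absolute. Set $\eta=\sqrt{8r/(c_0b)}=O(\alpha^{1/8})$.

*Extracting the known part of a rotation:* Let $B$ have density $\varphi$. We remove *cells*, one at a time, from the set $\mathcal R=\{\varphi\le e^{r^2}\}$, stopping when what remains of $\mathcal R$ has probability at most $e^{-r}$. For $N$ of rank at most $l$, put
$$\mathcal H(N,l)=\{B:\|B-N\|_F^2\le b-l\eta^2\}.$$
Take the largest $l$ for which some such $N$ satisfies
$$\mathbb P(\mathcal R\cap\mathcal H(N,l))\ge e^{-6rl}\,\mathbb P(\mathcal R).$$
The value $l=0$ always qualifies. The next cell is $\mathcal R\cap\mathcal H(N,l)$.

On this cell $\langle B,N\rangle\ge\eta\sqrt l\,\|N\|_F$, so its Haar measure is at most $e^{-8rl}$. Thus $e^{-6rl-r}\le e^{r^2-8rl}$, which forces $l\le r$. In particular, there are finitely many cells. For $\varphi=1$ there is just one, with $N=0$.

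If $x,y$ are unit vectors and $y^T(B-N)x\ge\eta$, then
$$\|B-N-\eta yx^T\|_F^2\le\|B-N\|_F^2-\eta^2 .$$
Maximality of $l$ therefore gives
$$\mathbb P\big(y^T(B-N)x\ge\eta\mid\text{cell}\big)\le e^{-6r}\qquad\text{for all unit }x,y.$$
It follows that $\|N\|\le1+\eta$ and $\|\mathbb E[B\mid\text{cell}]-N\|\le2\eta$. For fixed projectors $P,P'$ of rank at most $r$, a union bound over two $1/4$-nets of size $9^r$ gives
$$\mathbb P\big(\|P(B-N)P'\|>2\eta\mid\text{cell}\big)\le e^{-r}. \tag{12}$$

*Composing the known parts:* Apply this construction to each $\varphi_{t,j}$, keeping the same partition in phases that do not read link $j$. Let $N_{t,j}$ be $N/(1+\eta)$ for the cell containing $B_j$, and let it be $0$ if there is no such cell. By (11), there is one with high probability. Note that $\|N_{t,j}\|\le1$ and $N_{0,j}=0$.

Suppose phase $t$ reads link $j$, where $1<j<L$. It does not read the adjacent links, so the matrices $N_{t,j\pm1}=N_{t-1,j\pm1}$ are determined by $\mathcal G_{t-1}$ and $B_{j\pm1}$. They are independent of $B_j$ given $\mathcal G_{t-1}$, and also given $\mathcal G_t$.

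Let $P$ project onto the row space of $N_{t,j+1}$, and $P'$ onto the column space of $N_{t,j-1}$. Apply (12) at both times and subtract. With high probability,
$$\|N_{t,j+1}(N_{t,j}-N_{t-1,j})N_{t,j-1}\|\le4\eta. \tag{13}$$
Except with probability $O(pLn^{-10})\le k^{-2}$, all instances of (13) hold and every $B_j$ lies in a cell at every time. Assume this.

Let $a_t$ be the largest norm of a product of $2t+1$ consecutive matrices $N_{t,j}$. At most $t$ interior factors of such a product change in phase $t$. By (13), replacing each by its previous value costs at most $4\eta$. The interior is then a product of $2t-1$ consecutive matrices $N_{t-1,j}$. Thus
$$a_0=0,\qquad a_t\le a_{t-1}+4t\eta,\qquad a_{2p}\le12p^2\eta .$$

Finally, condition on $\mathcal G_{2p}$ and on the final cells. The $B_j$ remain independent. Their conditional means have norm at most $1$ and lie within $3\eta$ of $N_{2p,j}$. Any $4p+1$ consecutive means therefore have a product of norm at most $27p^2\eta\le\alpha^{1/10}$. Cutting the chain into such stretches and averaging over the cells gives the following.

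**Lemma 4.** $\ \mathbb E\,\big\|\mathbb E[B_L\cdots B_1\mid\mathcal G_{2p}]\big\|\le\alpha^{\lfloor L/(4p+1)\rfloor/10}+k^{-2}$.

### 3.6 Performance limits

Since $p\le\epsilon L/500$, we have $\lfloor L/(4p+1)\rfloor\ge80/\epsilon$. The bound in Lemma 4 is then at most $2k^{-2}$. The bound in Lemma 1 is at least $1/(30k)$, which is larger. This contradiction proves our general result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\epsilon,\delta,\theta\in(0,1/2]$, let $\Sigma\subseteq[0,1]$ be compact, let $\mu\in\Sigma$, and let $f:\mathbb R\to[0,1]$ be $(1/\theta)$-Lipschitz. Let $L$ be the least degree of a polynomial within $2\delta$ of $f^2$ on $\Sigma$. Suppose that*
$$\Big(\frac{\log n}{\theta\delta}\Big)^{C/\epsilon}\le k\le\frac n2 .$$
*Consider the symmetric $n\times n$ matrices whose eigenvalues are all within $\theta$ of $\Sigma$, with all but at most $k$ within $\theta$ of $\mu$. Any turnstile streaming algorithm or adaptive linear sketch of size at most $nk^{1-\epsilon}$ that estimates $D_f(S)$ on these matrices to within $\delta$, with probability $2/3$, makes at least $\epsilon L/500$ passes.*

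## 4 Embedding by the leading eigenvectors

We now return to the promise (1), with $\gamma,\delta\le1/100$.

**Lower bound.** Let $f$ equal $0$ below $1/2$ and $1$ above $(1+\gamma)/2$, and be linear in between. Put
$$x_*=\tfrac12+\tfrac\gamma4,\qquad \Sigma=\{x:\gamma/2\le|x-x_*|\le1/3\},\qquad \mu=\tfrac14,\qquad \theta=\tfrac\gamma4 .$$

Suppose that $q$ has degree $L$ and is within $2\delta$ of $f^2$ on $\Sigma$. Put $\gamma'=3\gamma/2$. The odd part $o(x)$ of $2q(x_*+x/3)-1$ is within $4\delta$ of $\operatorname{sign}x$ for $\gamma'\le|x|\le1$.

Hence $1-o(x)^2$ is a polynomial of degree at most $L$ in $x^2$. It equals $1$ at $0$ and is at most $10\delta$ in absolute value for $x^2\in[\gamma'^2,1]$. The extremal property of the Chebyshev polynomial $T_L$ gives
$$1\le10\delta\;T_L\Big(\frac{1+\gamma'^2}{1-\gamma'^2}\Big)\le10\delta\Big(\frac{1+\gamma'}{1-\gamma'}\Big)^L .$$
Thus $L=\Omega(\gamma^{-1}\log(1/\delta))$.

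With high probability, the matrices of Section 3.1 have their spectrum in $[0,1]$ and no eigenvalue in the gap. The number above the gap is a fixed $k_0\le k$, namely $b+1$ times the corresponding number for $J$. The padding has dimension at least $n/2\ge k$, so we may raise $k-k_0$ of its diagonal entries to $1$. This gives exactly (1), and changes neither $D_f(S)$ nor the proof of Theorem 1.

**Compressive embedding.** A polynomial of degree $O(\gamma^{-1}\log(1/\delta))$ approximates $f$ within $\delta/10$ on the part of $[0,1]$ outside the gap [4], [5]. Apply Theorem 1 of [1] with this polynomial and distortion $\delta/10$. All distances in the embedding are at most $\sqrt2$, so $O(\delta^{-2}\log n)$ random vectors give every squared distance within $\delta$.

**Partial SVD.** Let $\Omega$ be an $n\times k$ Gaussian matrix. The function $T_p(4x-1)$ is at most $1$ in absolute value below the gap, and at least $\frac12e^{p\sqrt\gamma}$ above it. With probability $0.9$, we have $\|\Omega\|=O(\sqrt n)$, and the component of $\Omega$ in the leading eigenspace has smallest singular value at least a constant times $k^{-1/2}$. The range of $T_p(4S-I)\Omega$ then makes an angle $O(ne^{-p\sqrt\gamma})$ with that eigenspace.

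We collect these facts. Parts (b) and (c) are known and are included for comparison.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $0<\epsilon\le1/2$, $0<\gamma,\delta\le1/100$ and $(\log n/(\gamma\delta))^{C/\epsilon}\le k\le n/2$. Consider estimating squared distances in the top-$k$ embedding of a matrix satisfying (1), to within $\delta$ and with probability $2/3$.*

*(a) Every turnstile streaming algorithm or adaptive linear sketch of size at most $nk^{1-\epsilon}$ needs at least $c\,\epsilon\,\gamma^{-1}\log(1/\delta)$ passes, even for one pair of rows fixed in advance.*

*(b) For all pairs at once, $O(\gamma^{-1}\log(1/\delta))$ passes suffice, each multiplying $S$ by $O(\delta^{-2}\log n)$ vectors.*

*(c) For all pairs at once, $O(\gamma^{-1/2}\log(n/\delta))$ passes suffice, each multiplying $S$ by $k$ vectors.*

## 5 Implementation considerations

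**Memory of the upper bounds.** Both methods use a three-term recurrence and store a constant number of blocks. Over $p$ passes, entries and rounding errors grow by at most $2^{O(p)}$. Words of $O(p+\log n)$ bits therefore suffice in the streaming model.

**Size of the separation.** Take $k=\lfloor n^{0.1}\rfloor$, $\delta=1/100$ and $\gamma=n^{-c'}$ for a sufficiently small constant $c'>0$. A sketch of size $n^{1.09}$ needs $\Omega(1/\gamma)$ passes, which is already achieved at size $O(n\log n)$. At size $n^{1.1}$, the number drops to $O(\gamma^{-1/2}\log n)$. Here $k^2\le n^{0.2}$, so the obstruction is not the number of parameters within the leading eigenspace.

**Principal component projection.** Let $P$ be the top-$k$ projector. Then $D_f(S)=(e_1-e_2)^TP(e_1-e_2)$. The bound in Theorem 2(a) therefore also applies to computing $P(e_1-e_2)$ with Euclidean error $\delta/2$.

**Scope.** The hard matrices are dense and have entries of both signs, so we claim nothing for sparse matrices or graph Laplacians. The streaming proof updates each entry many times. For streams that list each entry once, our bound covers only algorithms that are linear sketches.

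## 6 Conclusion

Compressive spectral embedding removes the dependence on the number of eigenvectors, at the cost of replacing $\gamma^{-1/2}$ by $\gamma^{-1}$ in the number of passes. For turnstile streaming algorithms and adaptive linear sketches, and for $k$ in the range of Theorem 2, this cost is unavoidable. For each fixed $\epsilon$, the compressive method is optimal in passes, up to a constant factor, among all such algorithms of size $nk^{1-\epsilon}$. The tradeoff for sizes between $nk^{1-o(1)}$ and $nk$ remains open, as does the extension to arbitrary algorithms on streams that list each entry once.
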